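# Variance Comparison between Mixed and Likelihood Ratio Estimators of Second Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

A second derivative of an expectation can be estimated by using the likelihood ratio (LR) method twice, or by a mixed estimator that replaces one LR step with infinitesimal perturbation analysis (IPA). We ask when the mixed estimator is better for every input distribution. Consider a location parameter in any dimension and nonnegative payoffs $\varphi$ with $\varphi^\lambda$ convex (log-convex if $\lambda=0$). We determine the smallest ratio of total LR variance to total mixed variance, over these payoffs and all $C^2$ densities for which the payoff is square integrable and both estimators are unbiased. The infimum is $4(1-\lambda)^2$ for $0\leqslant\lambda\leqslant1/2$, and it drops to zero for $1/2<\lambda\leqslant 1$. For a scalar location parameter and derivatives of order three or more, it is zero for every nonconstant payoff. For the Gamma of a call with returns independent of the initial price, LR can be arbitrarily better at a single strike. Under smoothness and moment conditions, it is worse by a sharp factor exceeding two after integration over strikes with a power weight.

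*Keywords:* Hessian Estimation, Mixed Estimator, Likelihood Ratio, Variance Comparison, Option Gamma

## 1. Introduction

Second derivatives of expected performance are needed for Newton-type simulation optimization and for hedging option portfolios. They are harder to estimate than gradients. IPA, which differentiates the payoff, often cannot be applied twice because the payoff's first derivative has jumps. The LR method, which differentiates the density, can be applied twice but tends to be noisy.

A standard compromise is the mixed estimator, which uses each method once [1, Section 7.3]. It is reported to have smaller variance than the pure LR estimator in numerical examples [1, 2], and related hybrids are used for derivatives of higher order [3]. The theoretical comparisons we know concern particular distributions. For instance, a Gaussian scale derivative is a multiple of a second location derivative, so the analysis of quadratic objectives with independent Gaussian inputs in [4] can be read as one such comparison.

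More is known for first derivatives. Building on [5], Cui, Liu and Wang [6] obtained comparisons that need no condition on the shape of the density. For a positive output proportional to a scale parameter, the LR variance exceeds four times the IPA variance. For the Delta of a call, IPA is better at every strike. This suggests a question that does not seem to have been asked: *does replacing an LR step by an IPA step still give a distribution-free gain when another LR step remains?* The argument of [6] cannot be iterated, since the derivative of a density is not a density.

We answer this question for location parameters and the classes of payoffs with a convex power. For log-convex payoffs the factor four survives at second order, for the total variance of the Hessian in every dimension. The mixed estimator is still at least as good as LR when the square root of the payoff is convex. For each larger class in this scale, and in particular for nonnegative convex payoffs, the best constant is zero. For a scalar parameter at order three or more, one IPA step gives no guarantee for any nonconstant payoff. We also obtain the corresponding conclusions for option Gammas.

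The main tool is a sharp weighted inequality between the Fisher informations of orders one and two. The higher-order functionals $\int (f^{(k)})^2/f$ were studied by Lions and Toscani [7] and by Bobkov [8], who proved the unweighted one-dimensional bound $\int (f'')^2/f\geqslant\frac13\int (f')^4/f^3$; see also [9]. Our proof adds a divergence to the integrand to make it pointwise nonnegative, a method systematized by Jüngel and Matthes [10]. Two of our counterexamples use the effect of zeros of the density seen in [8, Examples 2.4 and 2.5].

Section 2 gives the general results, Section 3 treats Gamma, and Section 4 concludes. The proofs are in the Appendix.

## 2. General Results

Let $\alpha(\theta)=\mathbb E[\varphi(\theta+W)]$, where $\theta\in\mathbb R^d$ and $\varphi$ is locally Lipschitz. Scale parameters of positive inputs take this form after passing to logarithms. Fix $\theta$, and let $f$ be the density of $X=\theta+W$. The LR and mixed estimators of $\nabla^2\alpha(\theta)$, without baselines, are

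$$L:=\varphi(X)\frac{\nabla^2f(X)}{f(X)}\qquad\text{and}\qquad M:=-\frac{\nabla\varphi(X)\,\nabla f(X)^{\mathsf T}}{f(X)}.$$

For matrices, $|\cdot|$ is the Frobenius norm and $\mathrm{Var}$ is the sum of the variances of the entries. Symmetrizing $M$ can only lower its variance.

We call $(\varphi,f)$ *regular* if $f\in C^2(\mathbb R^d)$, $\mathbb E[\varphi(X)^2]<\infty$, and both estimators are unbiased. The density may vanish, and the coordinates of $X$ may be dependent. Integration by parts gives unbiasedness if $f$ has compact support. It also does so if $\varphi,\nabla\varphi$ grow polynomially and $f,\nabla f,\nabla^2f$ are integrable against all polynomials.

For $0<\lambda\leqslant1$, let $\mathcal C_\lambda$ be the class of functions $\varphi:\mathbb R^d\to[0,\infty)$ such that $\varphi^\lambda$ is convex. Let $\mathcal C_0$ be the class of positive log-convex functions. These classes increase with $\lambda$. The class $\mathcal C_0$ contains baskets $\sum_i c_ie^{x_i}$ with $c_i>0$. The class $\mathcal C_{1/2}$ contains least-squares costs, squared distances to convex sets, and all other squares of nonnegative convex functions.

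Our comparison rests on the following inequality.

**Lemma 1.** *Let $0\leqslant\lambda\leqslant1/2$ and $\varphi\in\mathcal C_\lambda$. Let $f\geqslant0$ be $C^2$ on $\{\varphi>0\}$, with $\int\varphi^2f\,(1+|x|)^{-4}\,dx<\infty$. Then*

$$\int\varphi^2\,\frac{|\nabla^2f|^2}{f}\,dx\;\geqslant\;4(1-\lambda)^2\int|\nabla\varphi|^2\,\frac{|\nabla f|^2}{f}\,dx,\tag{1}$$

*where both integrals are over $\{\varphi>0,\ f>0\}$.*

For example, let $Z>0$ have a $C^2$ density on $(0,\infty)$, and let $\mathbb E[Z^n]<\infty$ for some $n\geqslant0$. The choice $\varphi(z)=(z^+)^{(n+4)/2}$ gives

$$\mathbb E\left[Z^{n+4}\left(\frac{f_Z''(Z)}{f_Z(Z)}\right)^2\right]\geqslant(n+2)^2\,\mathbb E\left[Z^{n+2}\left(\frac{f_Z'(Z)}{f_Z(Z)}\right)^2\right].\tag{2}$$

This is the second-order counterpart of [6, Lemma 1], which under the same assumptions gives

$$\mathbb E\left[Z^{n+2}\left(\frac{f_Z'(Z)}{f_Z(Z)}\right)^2\right]\geqslant(n+1)^2\,\mathbb E[Z^n].\tag{3}$$

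Let $c_d(\lambda)$ be the largest constant $c$ such that $\mathrm{Var}(L)\geqslant c\,\mathrm{Var}(M)$ for every regular pair on $\mathbb R^d$ with $\varphi\in\mathcal C_\lambda$. Our main result determines it.

**Proposition 1.** *For every $d\geqslant1$,*

$$c_d(\lambda)=\begin{cases}4(1-\lambda)^2,&0\leqslant\lambda\leqslant1/2,\\[2pt] 0,&1/2<\lambda\leqslant1.\end{cases}$$

*In particular, a regular pair satisfies $\mathrm{Var}(L)\geqslant\mathrm{Var}(M)$ if $\sqrt\varphi$ is convex, and $\mathrm{Var}(L)\geqslant4\,\mathrm{Var}(M)$ if $\log\varphi$ is convex.*

The constant jumps from one to zero at $\lambda=1/2$. The reason is that for $\varphi(x)=(x^+)^m$ with $1<m<2$, the equation $\varphi f''=\mathrm{const}\cdot f$ has a positive integrable solution on $(0,\infty)$. For that density the LR estimator is deterministic, while the mixed estimator is not.

We next give two limits on possible extensions. For $d=1$, put

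$$T_{k,j}:=(-1)^j\varphi^{(k-j)}(X)\,\frac{f^{(j)}(X)}{f(X)}.$$

This estimates $\alpha^{(k)}(\theta)$ using $j$ LR steps and $k-j$ IPA steps.

**Proposition 2.** *The following infima are over smooth, compactly supported densities.*

*(i) Let $d=1$ and $2\leqslant j<k$. Suppose that $\varphi^{(k-j-1)}$ exists and is locally Lipschitz and nonconstant. Then $\inf_f\mathrm{Var}(T_{k,k})/\mathrm{Var}(T_{k,j})=0$.*

*(ii) Let $d=2$, and suppose that $\partial_1\varphi$ is not almost everywhere zero. Then $\inf_f\mathrm{Var}(L_{12})/\mathrm{Var}(M_{12})=0$.*

Part (i) with $j=k-1$ shows that two is the last order at which a single IPA step carries a distribution-free guarantee for a scalar parameter. Part (ii) shows that the bound in Proposition 1 is false entry by entry, although it holds for the sum with a constant independent of $d$.

## 3. On Financial Options' Gamma Estimators

Gamma is the second derivative of an option price with respect to the initial asset price $\theta$. As in [6], let the payoff be $h(X)$ with $X=\theta Z$, where $Z>0$ does not depend on $\theta$. The variable $X$ may be a terminal price or an arithmetic average, in any model whose returns do not depend on the initial price. We omit discounting.

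Assume that the density $f_X$ is $C^2$ on $\{h>0\}$, and put

$$F(x):=x^2f_X(x),\qquad\rho:=-\frac{XF'(X)}{F(X)},\qquad\sigma:=\frac{X^2F''(X)}{F(X)}.$$

Using LR twice, and applying LR to the IPA Delta estimator $Xh'(X)/\theta$, give respectively

$$L^\Gamma=\theta^{-2}h(X)\,\sigma\qquad\text{and}\qquad M^\Gamma=\theta^{-2}Xh'(X)\,\rho.$$

**Proposition 3.** *Let $0<\lambda\leqslant1/2$. Suppose that $h\geqslant0$, $h(0)=0$, $h^\lambda$ is convex on $[0,\infty)$, $\mathbb E[h(X)^2]<\infty$, and both estimators are unbiased. Then $\mathrm{Var}(L^\Gamma)\geqslant4(1-\lambda)^2\,\mathrm{Var}(M^\Gamma)$.*

This covers the powered calls $((X-K)^+)^m$ with $m\geqslant2$, but not the ordinary call. For the ordinary call we also consider a second mixed estimator, obtained by applying IPA to the LR Delta estimator. The three estimators are

$$L_K=\frac{(X-K)^+\sigma}{\theta^2},\qquad M_K=\frac{X\rho}{\theta^2}\,\mathbb 1_{\{X>K\}},\qquad\widetilde M_K=\frac{K(\rho+1)}{\theta^2}\,\mathbb 1_{\{X>K\}}.$$

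**Proposition 4.** *(i) Let $X=x_0e^\xi$, where $x_0$ is proportional to $\theta$ and $\xi$ has density $\beta^2xe^{-\beta x}$ on $(0,\infty)$ with $\beta>2$. As $K\downarrow x_0$, $\mathrm{Var}(L_K)$ stays bounded, while $\mathrm{Var}(M_K)$ and $\mathrm{Var}(\widetilde M_K)$ tend to infinity.*

*(ii) Let $r>2$. Suppose that $f_X\in C^2(0,\infty)$, $xf_X(x)$ is bounded, $\mathbb E[X^r]<\infty$, and the three estimators are unbiased for every $K>0$. Write $\mathcal V(A)=\int_0^\infty\mathrm{Var}(A_K)K^{r-3}\,dK$. Then*

$$\mathcal V(L)\geqslant\frac{2r}{r-1}\,\mathcal V(M)\qquad\text{and}\qquad\mathcal V(L)\geqslant\frac{2(r-1)}{r-2}\,\mathcal V(\widetilde M),$$

*and both constants are sharp.*

The law in (i) is a marginal of an exponential Lévy model, namely a gamma process with drift. So the strike-by-strike comparison for Delta in [6] has no analogue for Gamma, even among such models. Part (ii) shows that the usual preference for mixed estimators is justified on average. With uniform weight on the strikes ($r=3$), the two factors are three and four.

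## 4. Conclusion and Future Work

We have found the exact distribution-free gain of the mixed Hessian estimator on each class $\mathcal C_\lambda$, for location parameters in any dimension. The threshold $\lambda=1/2$ concerns classes of payoffs. We do not claim that convexity of $\sqrt\varphi$ is necessary for an individual payoff, and a criterion of that kind remains to be found. Other open cases are estimators with baselines, and the best constant comparing $T_{k,k}$ with $T_{k,1}$ for $k\geqslant3$.

## Appendix

### Proof of Lemma 1

Put $b=2-2\lambda$, $a=2-3\lambda=\frac32b-1$, and $\kappa=a^2(3b+4a)$. Since $0\leqslant\lambda\leqslant1/2$,

$$1\leqslant b\leqslant2,\qquad b/2\leqslant a\leqslant b,\qquad\kappa\geqslant7a^3.$$

**Step 1: a pointwise identity.** Suppose first that $\varphi$ and $f$ are smooth and positive. Define

$$\ell=\frac{\nabla\varphi}{\varphi},\qquad s=-\frac{\nabla f}{f},\qquad\Sigma=\frac{\nabla^2f}{f},\qquad P=\nabla^2\log\varphi+\lambda\ell\ell^{\mathsf T},$$

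and set $T=\operatorname{tr}\Sigma$, $u=|\ell|^2$, $t=\ell\cdot s$, $w=|s|^2$. The assumption $\varphi\in\mathcal C_\lambda$ says that $P$ is positive semidefinite. We write $P(v,v')=v^{\mathsf T}Pv'$, and likewise for $\Sigma$.

For a vector field $V$, let

$$D(V)=\frac{\operatorname{div}(\varphi^2fV)}{\varphi^2f}=\operatorname{div}V+(2\ell-s)\cdot V.$$

We have $\nabla s=ss^{\mathsf T}-\Sigma$ and $\nabla\ell=P-\lambda\ell\ell^{\mathsf T}$. Hence $D(s)=2t-T$ and $D(\ell)=\operatorname{tr}P+(1+b/2)u-t$. The product rule gives

$$\begin{aligned}
D(ws)&=2w^2+2tw-2\Sigma(s,s)-Tw,\\
D(w\ell)&=tw+(1+b/2)uw-2\Sigma(\ell,s)+w\operatorname{tr}P,\\
D(ts)&=tw+(1+b/2)t^2-\Sigma(\ell,s)-Tt+P(s,s),\\
D(us)&=b\,ut-Tu+2P(\ell,s),\\
D(t\ell)&=b\,ut-\Sigma(\ell,\ell)+t\operatorname{tr}P+P(\ell,s),\\
D(u\ell)&=au^2-ut+u\operatorname{tr}P+2P(\ell,\ell).
\end{aligned}\tag{4}$$

The matrix $\nabla^2f-(\Delta f)\mathrm{Id}$ has divergence-free columns, so also

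$$D(\Sigma s-Ts)=T^2-|\Sigma|^2+\Sigma(s,s)-Tw+2\Sigma(\ell,s)-2Tt.$$

Now take

$$V=2(\Sigma s-Ts)+2ws+(4-b)w\ell+4(b-1)ts-4a^2us-2a^2t\ell+\kappa u\ell,$$

$$H=ss^{\mathsf T}+\tfrac b2(\ell s^{\mathsf T}+s\ell^{\mathsf T})-a^2\ell\ell^{\mathsf T},\qquad y=s-a\ell.$$

We claim that

$$3\big(|\Sigma|^2-b^2uw\big)+D(V)=|\Sigma-H|^2+2(T-\operatorname{tr}H)^2+Q+\Pi,\tag{5}$$

where

$$\begin{aligned}
Q&=|y|^4+3b(\ell\cdot y)|y|^2+6ab(\ell\cdot y)^2+(5b^2-8b+6)(uw-t^2),\\
\Pi&=\big[(4-b)w-2a^2t+\kappa u\big]\operatorname{tr}P+4(b-1)P(s,s)-10a^2P(\ell,s)+2\kappa P(\ell,\ell).
\end{aligned}$$

On the left of (5), the terms containing $P$ add up to $\Pi$. The terms containing $\Sigma$ or $T$ add up to

$$|\Sigma|^2+2T^2-2\operatorname{tr}(\Sigma H)-4T\operatorname{tr}H.$$

The remaining terms are

$$4w^2+(4+3b)tw+\big(4+b-\tfrac72b^2\big)uw+(2b^2+2b-4)t^2-(6a^2b+\kappa)ut+\kappa au^2.$$

To complete the two squares, we subtract from these

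$$|H|^2+2(\operatorname{tr}H)^2=3w^2+6b\,tw+\big(\tfrac12b^2-4a^2\big)uw+\big(\tfrac52b^2-2a^2\big)t^2-6a^2b\,ut+3a^4u^2.$$

Since $a=\frac32b-1$, the difference is

$$w^2+(4-3b)tw+(5b^2-11b+8)uw+(4b^2-4b-2)t^2-\kappa ut+a^3(a+3b)u^2.$$

Substituting $|y|^2=w-2at+a^2u$ and $\ell\cdot y=t-au$ in $Q$ gives the same polynomial. This proves (5).

**Step 2: signs.** We have $uw\geqslant t^2$, $5b^2-8b+6>0$ and $6ab\geqslant3b^2$. Therefore

$$Q\geqslant\tfrac14|y|^4+3\big(b\,\ell\cdot y+\tfrac12|y|^2\big)^2\geqslant\tfrac14|y|^4.$$

Since $\kappa\geqslant7a^3$ and $P$ is positive semidefinite, completing squares gives

$$\kappa u-2a^2t\geqslant-\tfrac a7w,\qquad2\kappa P(\ell,\ell)-10a^2P(\ell,s)\geqslant-\tfrac{25a}{14}P(s,s).$$

Also $4-b-a/7>0$ and $w\operatorname{tr}P\geqslant P(s,s)$. Thus $\Pi\geqslant(3b-\frac{27}{14}a)P(s,s)\geqslant0$, and (5) yields

$$|\Sigma|^2+\tfrac13D(V)\geqslant b^2uw+\tfrac1{12}|y|^4.\tag{6}$$

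**Step 3: integration over a ball.** Keep $\varphi$ and $f$ smooth and positive. Let $B=\{|x|\leqslant R\}$, $\chi=1-|x|^2/R^2$ and $g=f\chi^4$. In this step, all the quantities of Step 1 are formed with $g$ in place of $f$, and $\langle\,\cdot\,\rangle$ denotes integration over $B$ against $\varphi^2g\,dx$.

The functions $\chi s$ and $\chi^2\Sigma$ are smooth up to $\partial B$. Hence $\varphi^2gV$ is smooth on $B$ and vanishes on $\partial B$, so $\langle D(V)\rangle=0$. The quantity $J:=\langle|\Sigma|^2\rangle$ is finite, and (6) gives

$$J\geqslant b^2\langle uw\rangle+\tfrac1{12}\langle|y|^4\rangle.\tag{7}$$

Integrating the last line of (4) gives $a\langle u^2\rangle\leqslant\langle ut\rangle\leqslant\langle u^2\rangle^{1/2}\langle uw\rangle^{1/2}$, so $a^2\langle u^2\rangle\leqslant\langle uw\rangle$. Consequently

$$\langle w^2\rangle\leqslant8\langle|y|^4\rangle+8a^4\langle u^2\rangle\leqslant96J.\tag{8}$$

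Put

$$I=\int_B\varphi^2\frac{|\nabla^2f|^2}{f},\qquad\eta=\Big(R^{-4}\int_B\varphi^2f\Big)^{1/4}=R^{-1}\langle\chi^{-4}\rangle^{1/4}.$$

Differentiating $g=f\chi^4$ twice gives

$$\Sigma=\frac{\nabla^2f}{f}-\frac{4(s\nabla\chi^{\mathsf T}+\nabla\chi\,s^{\mathsf T})}{\chi}+\frac{4\nabla^2\chi}{\chi}-\frac{20\nabla\chi\nabla\chi^{\mathsf T}}{\chi^2}.$$

Here $|\nabla\chi|\leqslant2/R$, $|\nabla^2\chi|=2\sqrt d/R^2$, and $\langle w\chi^{-2}\rangle\leqslant\langle w^2\rangle^{1/2}\langle\chi^{-4}\rangle^{1/2}$. Minkowski's inequality and (8) therefore give

$$J^{1/2}\leqslant I^{1/2}+C\eta J^{1/4}+C\eta^2.$$

It follows that $J^{1/4}\leqslant I^{1/4}+C'\eta$, where $C$ and $C'$ depend only on $d$. Together with (7), this gives

$$b^2\int_B|\nabla\varphi|^2\,\frac{|\chi^2\nabla f+4f\chi\nabla\chi|^2}{f}\leqslant\big(I^{1/4}+C'\eta\big)^4.\tag{9}$$

**Step 4: approximation.** With $R$ fixed, we remove the extra assumptions from (9) in turn.

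- For positive $f\in C^2(\mathbb R^d)$, approximate $f$ in $C^2(B)$.
- For general $\varphi\in\mathcal C_\lambda$, mollify $\varphi^\lambda+\varepsilon$, or $\log\varphi$ if $\lambda=0$. The resulting payoffs are smooth, positive and in $\mathcal C_\lambda$. They converge uniformly on $B$, and their gradients converge boundedly almost everywhere.
- For nonnegative $f\in C^2(\mathbb R^d)$, use $f+\varepsilon$ and apply Fatou's lemma on the left. The replacement does not increase $I$, because $\nabla^2f=0$ almost everywhere on $\{f=0\}$.
- If $f$ is $C^2$ only on $\{\varphi>0\}\neq\mathbb R^d$, replace $\varphi$ by $((\varphi^\lambda-\varepsilon)^+)^{1/\lambda}\leqslant\varphi$. Multiply $f$ by a smooth cutoff supported in $\{\varphi>0\}$ and equal to one near $B\cap\{\varphi^\lambda\geqslant\varepsilon\}$. Then apply Fatou's lemma again.

Finally, let $R\to\infty$. The integrability assumption and dominated convergence give $\eta\to0$. Fatou's lemma then turns (9) into (1). $\square$

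### Proof of Proposition 1

**Lower bound for $\lambda\leqslant1/2$.** Since $\nabla\varphi=0$ almost everywhere on $\{\varphi=0\}$, Lemma 1 gives $\mathbb E|L|^2\geqslant b^2\,\mathbb E|M|^2$. The estimators have the same mean and $b\geqslant1$. Hence $\mathrm{Var}(L)\geqslant b^2\,\mathrm{Var}(M)$.

**Sharpness for $\lambda\leqslant1/2$ and $d=1$.** Fix a nonnegative $\zeta\in C_c^\infty(0,1)$ with $\int\zeta^4=1$. For $\lambda>0$, put $m=1/\lambda$ and $\gamma=2m-3$, and take

$$\varphi(x)=(x^+)^m,\qquad f_N(x)=x^{-\gamma}\zeta\big((\log x)/N\big)^4\,\mathbb 1_{\{x>0\}}.$$

The substitution $x=e^{Nv}$ shows that, as $N\to\infty$,

$$\frac1N\int\varphi^2\frac{(f_N'')^2}{f_N}\to\gamma^2(\gamma+1)^2,\qquad\frac1N\int(\varphi')^2\frac{(f_N')^2}{f_N}\to m^2\gamma^2.$$

The ratio tends to $(2m-2)^2/m^2=b^2$. For $\lambda=0$, take $\varphi(x)=e^x$ and $f_N(x)=e^{-2x}\zeta(x/N)^4$. The two limits are then $16$ and $4$.

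To pass from second moments to variances, normalize $f_N$ and use the density $\varepsilon f_N(x)+(1-\varepsilon)\zeta(x+R)^4$. As $R\to\infty$, the contribution of the second component to the first two moments of each estimator vanishes. The remaining second moments are proportional to $\varepsilon$, and the squared mean is proportional to $\varepsilon^2$. Letting $\varepsilon\to0$ and then $N\to\infty$ gives $c_1(\lambda)\leqslant b^2$.

**The case $\lambda>1/2$ and $d=1$.** Choose $m\in(1,2)$ with $m\lambda\geqslant1$, so that $\varphi(x)=(x^+)^m\in\mathcal C_\lambda$. Put $\nu=1/(2-m)>1$ and

$$G(z)=\int_0^\infty\tau^{\nu-1}e^{-\tau-z/\tau}\,d\tau,\qquad q(x)=G(x^{1/\nu}),\quad x>0.$$

Integrating the $\tau$-derivative of the integrand gives $zG''+(1-\nu)G'=G$. Hence

$$x^mq''(x)=\nu^{-2}q(x).\tag{10}$$

The function $G$ is bounded, decreasing and strictly log-convex. Also $\int_0^\infty z^pG(z)\,dz=\Gamma(p+1)\Gamma(\nu+p+1)$ for $p\geqslant0$. So $q$ has finite moments of all orders, and $q'/q$ and $q''/q$ are bounded on each interval $[\varepsilon,\infty)$.

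Choose a smooth $\omega:\mathbb R\to[0,1]$ that equals zero on $(-\infty,-1/2]$ and one on $[0,\infty)$. Let $f_\varepsilon$ be the density proportional to $q(x+\varepsilon)\,\omega(x/\varepsilon)$. The pair $(\varphi,f_\varepsilon)$ is regular. As $\varepsilon\to0$, $f_\varepsilon$ converges almost everywhere and in $L^1$ to the density $f_0\propto q\,\mathbb 1_{(0,\infty)}$. By (10),

$$L=\nu^{-2}\Big(\frac{X}{X+\varepsilon}\Big)^m\mathbb 1_{\{X>0\}},$$

so $\mathrm{Var}(L)\to0$.

On $(0,\infty)$, the function defining $M$ converges pointwise to $-(m/\nu)(G'/G)(x^{1/\nu})$. This limit is strictly monotone. Fatou's lemma, applied to

$$2\,\mathrm{Var}(M)=\iint\big(M(x)-M(x')\big)^2f_\varepsilon(x)f_\varepsilon(x')\,dx\,dx',$$

gives $\liminf\mathrm{Var}(M)>0$. Thus $c_1(\lambda)=0$.

**Examples for $d>1$.** In each example above, let the payoff depend only on $x_1$, and multiply the density by $\prod_{i\geqslant2}R^{-1}\zeta(x_i/R)^4$. The $(1,1)$ entries of $L$ and $M$ are unchanged. The functions $\varphi$, $\varphi'$ and $\varphi f'/f$ are square integrable under the one-dimensional density, so all other entries tend to zero in mean square as $R\to\infty$. The same upper bounds on $c_d(\lambda)$ follow. $\square$

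### Proof of Proposition 2

In both parts the two estimators have the same mean. It therefore suffices to keep the second moment of the LR estimator bounded while that of the other estimator tends to infinity.

(i) After a translation, $0$ is a Lebesgue point of $(\varphi^{(k-j)})^2$ with positive value. Take $\chi\in C_c^\infty(-1/2,1/2)$ with $0\leqslant\chi\leqslant1$ and $\chi=1$ on $[-1/4,1/4]$. Let

$$f_\varepsilon(x)\propto(\varepsilon^2+x^2+x^j)\,\chi(x)^{2k},\qquad0<\varepsilon<1/4.$$

The normalizing constants are bounded above and away from zero.

On $[-1/4,1/4]$ we have $f_\varepsilon^{(k)}=0$. Elsewhere, $|f_\varepsilon^{(k)}|\leqslant C\chi^k$ and $f_\varepsilon\geqslant c\chi^{2k}$, with $C,c>0$ independent of $\varepsilon$. So $\mathbb E[T_{k,k}^2]$ is bounded.

On $[-\varepsilon,\varepsilon]$ we have $(f_\varepsilon^{(j)})^2/f_\varepsilon\geqslant c\,\varepsilon^{-2}$. Hence $\mathbb E[T_{k,j}^2]\geqslant c'/\varepsilon$ for small $\varepsilon$.

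(ii) Choose a compact rectangle $S=S_1\times S_2$ with $\int_S(\partial_1\varphi)^2>0$. Choose nonnegative $g_i\in C_c^\infty(\mathbb R)$ equal to one near $S_i$. Choose $\chi\in C_c^\infty(\mathbb R^2)$ that vanishes near $S$ and equals one on $\operatorname{supp}g_1'\times\operatorname{supp}g_2$. Let

$$f_\varepsilon\propto\chi^4+\varepsilon\,g_1(x_1)g_2(x_2)\big(2+\sin(x_2/\varepsilon)\big).$$

The mixed partial derivative of the second term is uniformly bounded and is supported where $\chi=1$. Thus $(\partial_{12}f_\varepsilon)^2/f_\varepsilon$ is uniformly bounded, and so is $\mathbb E[L_{12}^2]$.

On $S$ we have $(\partial_2f_\varepsilon)^2/f_\varepsilon\geqslant c\,\varepsilon^{-1}\cos^2(x_2/\varepsilon)$. The Riemann–Lebesgue lemma gives $\mathbb E[M_{12}^2]\to\infty$. $\square$

### Proof of Proposition 3

Put $\varphi(x)=xh(x)$ for $x\geqslant0$, and $\varphi(x)=0$ for $x<0$. By assumption, $h(x)^\lambda=\int(x-k)^+\mu(dk)$ for a positive measure $\mu$ on $[0,\infty)$. Each function

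$$x^\lambda(x-k)^+=(x^{1+\lambda}-kx^\lambda)^+$$

is convex and nonnegative on $[0,\infty)$ and vanishes at zero. Hence $\varphi\in\mathcal C_\lambda$.

Moreover, $\varphi'\geqslant xh'\geqslant0$ and $\int\varphi^2F\,(1+x)^{-4}\,dx\leqslant\mathbb E[h(X)^2]$. Lemma 1, with $F$ in place of $f$, gives

$$\theta^4\,\mathbb E[(L^\Gamma)^2]=\int\varphi^2\frac{(F'')^2}{F}\geqslant b^2\int(xh')^2\frac{(F')^2}{F}=b^2\theta^4\,\mathbb E[(M^\Gamma)^2].$$

The means agree and $b\geqslant1$, so the variance inequality follows. $\square$

### Proof of Proposition 4

(i) For $K>x_0$, the density is smooth in $(x,\theta)$ near the exercise region, and it and its first two $\theta$-derivatives are $O(x^{-\beta-1}\log x)$. So all three estimators are unbiased. Since $F(x)\propto x^{1-\beta}\log(x/x_0)$ for $x>x_0$,

$$\rho=\beta-1-\frac1\xi,\qquad\sigma=\beta(\beta-1)-\frac{2\beta-1}{\xi}.$$

We have $(X-K)^+\leqslant X\min\{1,\xi\}$. Hence $|L_K|\leqslant CX$ uniformly in $K>x_0$, and $\mathbb E[X^2]<\infty$ because $\beta>2$. This bounds both $\mathrm{Var}(L_K)$ and the common mean. On the other hand, $\mathbb E[\xi^{-2}]=\infty$. By Fatou's lemma, the second moments of $M_K$ and $\widetilde M_K$ tend to infinity.

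(ii) By Tonelli's theorem, the integrals of $\theta^4\mathbb E[L_K^2]$, $\theta^4\mathbb E[M_K^2]$ and $\theta^4\mathbb E[\widetilde M_K^2]$ against $K^{r-3}dK$ are respectively

$$\frac{2\,\mathbb E[X^r\sigma^2]}{r(r-1)(r-2)},\qquad\frac{\mathbb E[X^r\rho^2]}{r-2},\qquad\frac{\mathbb E[X^r(\rho+1)^2]}{r}.\tag{11}$$

Apply (2) and (3), with $n=r-2$, to the density $F/\mathbb E[X^2]$. This gives

$$\mathbb E[X^r\sigma^2]\geqslant r^2\,\mathbb E[X^r\rho^2],\qquad\mathbb E[X^r\rho^2]\geqslant(r-1)^2\,\mathbb E[X^r].$$

The second bound and Minkowski's inequality give

$$\mathbb E[X^r(\rho+1)^2]\leqslant\frac{r^2}{(r-1)^2}\,\mathbb E[X^r\rho^2].$$

Substituting in (11) proves both inequalities for the integrated second moments. The common mean of the estimators is the Gamma $K^2f_X(K)/\theta^2$. Its square is integrable against $K^{r-3}dK$, because $xf_X(x)$ is bounded and $\mathbb E[X^r]<\infty$. Both constants exceed one, so the inequalities pass to the variances.

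For sharpness, take $F(x)\propto x^{1-r}\zeta((\log x)/N)^4$, with $\zeta$ as in the proof of Proposition 1. After division by $\mathbb E[X^r]$, the three expectations in (11) tend to $r^2(r-1)^2$, $(r-1)^2$ and $r^2$ as $N\to\infty$. These limits give exactly the stated ratios.

Now give this law weight $\varepsilon$, and give weight $1-\varepsilon$ to the density $\delta^{-1}\zeta(x/\delta)^4$. For $\delta<1$ the two supports are disjoint. The second component contributes $O(\delta^r)$ to (11) and to the integrated squared mean. The first contributes terms proportional to $\varepsilon$ and $\varepsilon^2$, respectively. Letting $\delta\to0$, then $\varepsilon\to0$, and then $N\to\infty$ shows that neither constant can be increased. $\square$
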